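# On Maximum Modularity and Edge Colorings: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract** Maximizing the modularity of a graph clustering is strongly NP-complete, as shown by Brandes et al. We derive this theorem from a single counting identity. Given a cubic graph, take its edges as nodes and join two of them if they are disjoint. In the resulting graph, the contribution of a cluster to modularity is at most a fixed multiple of its size, with equality exactly for perfect matchings. The corresponding bound on modularity is therefore attained if and only if the cubic graph is 3-edge-colorable. The same count also settles the restriction to two clusters.

## 1 Introduction

Dividing a network into communities is a basic task of network analysis, and the *modularity* of Newman and Girvan [1] is among the most widely used objectives for it. Brandes, Delling, Gaertler, Görke, Hoefer, Nikoloski, and Wagner [2] proved that the associated decision problem is strongly NP-complete on simple unweighted graphs. They encode 3-PARTITION with large cliques, determine the shape of an optimum clustering through three exchange lemmas, and finish with a balancing argument. A second reduction, with three more lemmas, treats the case of two clusters.

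Later hardness proofs have additional goals. DasGupta and Desai [3] obtain APX-hardness on complements of cubic graphs, using a gap version of the independent set problem and a case analysis of the large clusters. Dinh, Li, and Thai [4] rule out every approximation factor. Their short reduction from PARTITION needs loops and exponentially large weights, and their reduction from MAX-CUT needs parallel edges, so neither gives the theorem for simple graphs. Meeks and Skerman [5] prove parameterized hardness from a variant of equitable connected partition.

In this paper we prove the theorem of [2] without gadgets, exchange arguments, or case distinctions. One identity, valid for every set of nodes, replaces the structural analysis of optimum clusterings and yields both directions of the reduction. The only outside result we use is the NP-completeness of 3-edge-coloring cubic graphs [6], which takes the place of 3-PARTITION. We do not recover the inapproximability and parameterized results of [3,4,5].

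Several ingredients have precedents. The closest is [3], which already uses complements of sparse regular graphs as hard instances for modularity. Hujdurović, Milanič, and Ries [7, Theorem 4.7] pass from edge coloring to complements of line graphs, as we do, in order to show that partitioning into strong cliques is hard. Bounding modularity by the best contribution per node is a standard device [8, Sect. 2]. Finally, our variance computation is an elementary form of the argument behind Hoffman's eigenvalue bound, whose equality case for line graphs is known to be tied to partitions into perfect matchings [9, Sect. 3.4]. What we add is the observation that modularity detects such partitions exactly.

Section 2 fixes notation. The main proof occupies the first part of Sect. 3, and Sect. 3.1 adapts it to two clusters. Two examples follow in Sect. 4 and a summary in Sect. 5.

## 2 Preliminaries

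All graphs are simple, undirected, and unweighted. Let $G=(V,E)$ have $n$ nodes and $m\ge 1$ edges. A *clustering* $\mathcal C$ is a partition of $V$ into non-empty sets, its *clusters*. For $C\subseteq V$, we write $E(C)$ for the set of edges with both ends in $C$.

### 2.1 Definition of Modularity

The modularity of a clustering $\mathcal C$ is

$$q(\mathcal C):=\sum_{C\in\mathcal C}\left[\frac{|E(C)|}{m}-\left(\frac{\sum_{v\in C}\deg(v)}{2m}\right)^2\right].$$

If $G$ is $d$-regular, then $2m=dn$ and the definition reads

$$q(\mathcal C)=\frac1{dn}\sum_{C\in\mathcal C}f(C),\qquad\text{where}\quad f(C):=2|E(C)|-\frac dn\,|C|^2. \tag{1}$$

## 3 NP-Completeness

We consider the following decision problem.

**Problem 1 (MODULARITY)** *The input is a graph $G$ and a rational number $K$. Does some clustering of $G$ have modularity at least $K$?*

The reduction starts from a classical problem, which Holyer [6] proved to be NP-complete.

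**Problem 2 (CUBIC EDGE COLORING)** *The input is a 3-regular graph $F$. Can its edges be colored with three colors so that edges with a common endpoint receive different colors?*

In such a coloring every vertex sees every color exactly once. Conversely, a partition of the edges into perfect matchings has exactly three parts, since $F$ is 3-regular. Hence $F$ is a yes-instance if and only if its edge set can be partitioned into perfect matchings.

Let $F$ have vertex set $U$ and $n$ edges, so that $|U|=2n/3$ and $n\ge6$. Define $G(F)$ as the complement of the line graph of $F$:

> The nodes of $G(F)$ are the edges of $F$. Two nodes are adjacent if they have no common endpoint in $F$.

Every edge of $F$ meets exactly four others, so $G(F)$ is $(n-5)$-regular. We need just one property of this graph.

**Lemma 1.** *Every non-empty set $C$ of nodes of $G(F)$ satisfies $f(C)\le\frac23|C|$. Equality holds if and only if $C$ is a perfect matching of $F$.*

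*Proof.* Put $s:=|C|$. For $u\in U$, let $x_u$ be the number of edges of $C$ incident with $u$. These numbers have sum $2s$ and mean $3s/n$. Define

$$P:=\sum_{u\in U}x_u(x_u-1),\qquad Q:=\sum_{u\in U}\Bigl(x_u-\frac{3s}{n}\Bigr)^2 .$$

Two distinct edges of $F$ share at most one endpoint. Thus $P$ counts the ordered pairs of distinct members of $C$ that are non-adjacent in $G(F)$, and $2|E(C)|=s(s-1)-P$. Inserting this into (1), and expanding the square in $Q$, we get

$$f(C)=\frac{5s^2}{n}-s-P,\qquad Q=P+2s-\frac{6s^2}{n}.$$

Eliminating $s^2/n$ leaves

$$f(C)=\frac23\,s-\frac16\,P-\frac56\,Q. \tag{2}$$

Clearly $Q\ge0$, and $P\ge0$ because the $x_u$ are integers. Both vanish exactly when the $x_u$ are all equal and lie in $\{0,1\}$. As $C$ is non-empty, this means that $x_u=1$ for every $u\in U$. $\square$

Summing over the clusters gives the main result.

**Theorem 1 (Brandes et al. [2]).** *MODULARITY is strongly NP-complete.*

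*Proof.* The modularity of a given clustering can be computed exactly in polynomial time, so the problem is in NP.

Map an instance $F$ of CUBIC EDGE COLORING to the graph $G(F)$ and the threshold

$$K(F):=\frac{2}{3(n-5)}.$$

This takes polynomial time, even if numerator and denominator are written in unary. By (1) and Lemma 1, every clustering $\mathcal C$ of $G(F)$ satisfies

$$q(\mathcal C)\le\frac1{n(n-5)}\sum_{C\in\mathcal C}\frac23|C|=K(F),$$

with equality if and only if every cluster is a perfect matching of $F$. So modularity at least $K(F)$ can be reached if and only if $F$ is 3-edge-colorable. $\square$

The instances also meet the convention of [2] that graphs are connected. Indeed, we may exclude the single input $F=K_4$, and then $n\ge9$. In this range $2(n-5)>n-2$, so any two non-adjacent nodes of $G(F)$ have a common neighbor. Hardness for weighted graphs follows by taking unit weights.

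### 3.1 Special Case: Two Clusters

A clustering that reaches $K(F)$ has three clusters. The proof above therefore remains valid if at most $k$ clusters are allowed, for any fixed $k\ge3$. We now treat two clusters, the subject of the second hardness theorem of [2].

**Problem 3 (2-MODULARITY)** *The input is a graph $G$ and a rational number $K$. Does some clustering of $G$ with exactly two clusters (in a second version, at most two) have modularity at least $K$?*

We use the usual encoding of a coloring by "exactly one" constraints. With $F$ as before, let $V'$ consist of the $N:=3n$ pairs $(e,i)$, where $e$ is an edge of $F$ and $i\in\{1,2,3\}$ is a color. The following subsets of $V'$ are called *triples*:

- $\{(e,1),(e,2),(e,3)\}$, for each edge $e$ of $F$;
- $\{(e_1,i),(e_2,i),(e_3,i)\}$, for each color $i$ and each vertex of $F$ with incident edges $e_1,e_2,e_3$.

Call a subset of $V'$ *exact* if it contains exactly one element of every triple. The first kind of triple demands that each edge receive one color, and the second that each vertex see each color once. Hence an exact set exists if and only if $F$ is 3-edge-colorable.

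Let $G'(F)$ be the graph on $V'$ in which two nodes are adjacent if no triple contains both. There are $n+3|U|=N$ triples, each node lies in three of them, and two distinct nodes lie together in at most one. So $G'(F)$ is $(N-7)$-regular. It is connected, since $N\ge18$ gives $2(N-7)>N-2$.

**Lemma 2.** *Let $C_1\subseteq V'$ and $C_2:=V'\setminus C_1$, where either set may be empty. Then $f(C_1)+f(C_2)\le\frac89N$ in $G'(F)$. Equality holds if and only if $C_1$ or $C_2$ is exact.*

The proof, given in Appendix A, repeats the count of Lemma 1 with triples in place of vertices.

**Theorem 2 (Brandes et al. [2]).** *Both versions of 2-MODULARITY are strongly NP-complete.*

*Proof.* Membership in NP holds as before. Map $F$ to $G'(F)$ and the threshold

$$K'(F):=\frac{8}{9(N-7)},$$

which again takes polynomial time in unary coding. Since $f(\emptyset)=0$, Lemma 2 covers all clusterings with at most two clusters. By (1), such a clustering reaches $K'(F)$ if and only if one of its clusters is exact. In that case $F$ is 3-edge-colorable.

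Conversely, a 3-edge-coloring gives an exact set, which is neither empty nor all of $V'$. Together with its complement, it forms a clustering with exactly two clusters and modularity $K'(F)$. $\square$

## 4 Examples

For $F=K_{3,3}$, the graph $G(F)$ has 9 nodes and 18 edges. The three classes of an edge coloring are triangles in $G(F)$. They have modularity $\frac9{18}-3\cdot\frac19=\frac16$, which equals $K(F)$.

The Petersen graph has no 3-edge-coloring. Here $G(F)$ has 15 nodes and 75 edges, and every clustering stays below $K(F)=\frac1{15}$. For instance, take a perfect matching as one cluster and the remaining ten edges as the other. Direct evaluation gives modularity $\frac{10+35}{75}-\frac19-\frac49=\frac2{45}$. Equation (2) accounts for the shortfall: the second cluster has $P=20$ and $Q=0$, which costs $\frac{20}{6\cdot150}=\frac1{45}$.

## 5 Conclusion

Both hardness theorems of [2] follow from counting pairs, and both hold for connected regular graphs. Equation (2) shows where the difficulty comes from. On the complement of the line graph of a cubic graph, modularity charges a cluster for edges that meet and for covering the vertices unevenly. Avoiding both charges in every cluster is the same as finding a 3-edge-coloring.

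## A Proof for Two Clusters

*Proof [of Lemma 2].* Let $C\subseteq V'$ have size $s$, and put $x_T:=|C\cap T|$ for each triple $T$. These $N$ numbers have sum $3s$. Define

$$P(C):=\sum_T x_T(x_T-1),\qquad Q(C):=\sum_T\Bigl(x_T-\frac{3s}N\Bigr)^2=P(C)+3s-\frac{9s^2}{N}.$$

Two distinct non-adjacent nodes lie together in exactly one triple, so $2|E(C)|=s(s-1)-P(C)$. By (1),

$$f(C)=\frac{7s^2}{N}-s-P(C)=\frac43\,s-\frac29\,P(C)-\frac79\,Q(C).$$

A triple contributes 2 to $P(C_1)+P(C_2)$ if it meets both sets, and 6 otherwise. Since $Q\ge0$, it follows that

$$f(C_1)+f(C_2)\le\frac43N-\frac29\cdot2N=\frac89N .$$

Equality holds exactly when every triple meets both sets and $Q(C_1)=Q(C_2)=0$. This says that $|C_1\cap T|$ has the same value for all $T$, and that this value is 1 or 2. The value 1 means that $C_1$ is exact, and the value 2 means that $C_2$ is exact. $\square$
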